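\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.02in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\yields}{\Rightarrow_f}

\title{A short proof for active classification with comparison queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kane, Lovett, Moran and Zhang proved that label and comparison queries reveal how
a half space classifies $n$ points at a cost logarithmic in $n$, provided that
the points have bounded bit-complexity or a margin. We give a short,
self-contained proof that treats both cases at once.

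The earlier proofs find a linear relation, exact or approximate, among
differences of sorted points, and rearrange it into a conic combination. We
replace these steps by one observation: a half space that mislabels a point
separates a certain symmetric set from its mirror image. Every point that cannot
be inferred therefore doubles the set, and the set has little room to grow. In
the margin case, a few more lines remove a factor of $\log d$ from the original
bound on the inference dimension.
\end{abstract}

\section{Introduction}

An active learner holds a pool of unlabeled points and wants to find their
labels while asking an annotator as little as possible. For thresholds on the
line, binary search does this with $O(\log n)$ label queries. For half-planes,
the learner may have to ask for every label \citep{Das04}.

\citet{KLMZ17} showed that the logarithmic cost returns, in every dimension and
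under mild conditions, if the annotator can also compare two points. Their
algorithm sorts a small random subsample, discards the points whose labels
follow, and repeats. The difficulty in analyzing it lies in one question:
\begin{center}
\emph{Why must a long sorted list contain a point whose label follows from the
others?}
\end{center}
This note gives a short answer.

\subsection{Learning half spaces with comparisons}

Let $f:\R^d\to\R$ be an unknown linear function. The \emph{label} that $f$ gives
to $x$ is $+1$ if $f(x)\ge0$, and $-1$ otherwise. A \emph{label query} asks for
the label of a sample point. A \emph{comparison query} asks whether
$f(x)\ge f(x')$ for two sample points $x,x'$. Affine functions are covered by
appending a coordinate equal to $1$.

\subsubsection{Example: three points}

Suppose that queries have shown $0\le f(x_1)\le f(x_2)$. Then both points of
\[
Z=\bigl\{\tfrac12x_1,\ x_2-\tfrac12x_1\bigr\}
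\]
are known to be positive. Consider a third point $x_3$, and the mirror image
$x_3-Z$ of $Z$ through $x_3/2$. If some half space that fits the answers makes
$x_3$ negative, then it makes all of $x_3-Z$ negative, so $x_3-Z$ misses $Z$.
Thus either $x_3$ is known to be positive, or $Z\cup(x_3-Z)$ is twice as large
as $Z$. Our proof iterates this step.

\paragraph{Paper organization.}
The rest of the introduction states the results and compares the proof with
earlier ones. Section~\ref{sec:pre} fixes notation, Section~\ref{sec:infdim}
analyzes the algorithm, and Section~\ref{sec:half} contains the doubling
argument.

\subsection{Results}

We prove the main theorem of \citet{KLMZ17}, their upper bound for half spaces.
It appears there as Theorems~1.2 and~1.3, and formally as Theorems~4.1 and~4.7.

\begin{theorem}\label{thm:main}
Let $X\subseteq\R^d$ and let $\F$ be a class of linear functions on $\R^d$.
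Assume one of the following.
\begin{enumerate}
\item[(i)] \textbf{Bit-complexity:} $X\subseteq\{0,\ldots,N\}^d$ with $N\ge1$.
In this case put $R=N$.
\item[(ii)] \textbf{Minimal-ratio:} $|g(x)|\ge\eta\,|g(x')|>0$ for all $g\in\F$
and $x,x'\in X$, where $0<\eta\le1$. In this case put $R=1/\eta$.
\end{enumerate}
Then there is a randomized algorithm that, for every $f\in\F$ and every sample
of $n\ge2$ points of $X$, finds all the labels without error. Its expected
number of label and comparison queries is
\[
O(k\log k\log n),\qquad\text{where } k=O\bigl(d\log(2dR)\bigr).
\]
\end{theorem}

In case (i) this is the original bound. In case (ii) it implies the original
bound, which has $k=O\bigl(d\log(d+1)\log(2/\eta)\bigr)$. Points of Euclidean
norm at most $\rho$ with margin $\gamma$ fall under case (ii) with
$\eta=\gamma/\rho$, because $\gamma\le|\langle w,x\rangle|\le\rho$ for the unit
normal $w$. The statistical consequences are unchanged: one labels a random
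sample in this way and hands it to a passive learner.

Along the way we prove that the inference dimension governs the query complexity
of an arbitrary class, which is their Theorem~1.5. Finally,
Lemma~\ref{lem:sharp} shows that $k=O\bigl(d\log(2/\eta)\bigr)$ suffices in
case (ii).

\subsection{Related work}

\paragraph{The geometric step.}
\citet{KLMZ17} sort points $x_1,\ldots,x_m$ of one label and consider the subset
sums of the differences $x_i-x_{i-1}$. For bit-complexity (their Lemma~4.2) they
find two equal sums, locate the last index at which the two differ, add a
telescoping sum to make the coefficients nonnegative, and apply a claim on
inference from cones. For the minimal-ratio (their Lemma~4.8) they run a second,
longer argument, with nearly equal sums and slightly negative coefficients.

The shortest later versions that we know keep these steps.
\citet[Section~3]{KLM19} treat integer vectors of bounded $\ell_1$ norm.
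\citet[Claims~3.6 and~3.8]{KLM18} streamline the margin argument for unit
vectors, using a Euclidean error term. \citet{CA25} adapt the framework to
linear optimization, and turn the cone condition into a parameter that they call
the conic dimension.

Our sets are translates of the same subset sums, and the idea of weighing their
exponential number against a polynomial volume belongs to \citet{KLMZ17}. What
we add is the use of their central symmetry, which lets the half spaces
themselves certify that the sums are spread out. No linear relation is
extracted, so there are no cones, no coefficients to rearrange and no error
terms to carry. The two cases differ only in the starting set and in how its
size is measured. A volume that grows with each unpredictable point also appears
in the bound on the eluder dimension of linear functions \citep{RV13}.

\paragraph{The sampling step.}
Section~\ref{sec:infdim} is not new, and is included to make the proof complete.
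It is the argument of \citet{KLMZ17}, in the shorter form given by
\citet[Section~4]{KLM19}. We phrase it like the sampling lemma of \citet{GW01},
which abstracts the analysis of \citet{Cla95}.

\subsection{Discussion}

The sets that we build are exponentially large, but they occur only in the
analysis. We do not revisit the $\Omega(n)$ lower bounds of \citet{KLMZ17} for
half spaces, which are separate results with short proofs. Our way of removing
$\log d$ in case (ii) does not apply to case (i), and we leave open whether that
term is needed there.

\section{Preliminaries}\label{sec:pre}

\paragraph{Notation.}
Logarithms are in base $2$. For $Z\subseteq\R^d$ we write
$x-Z=\{x-z:z\in Z\}$, and similarly $Z+x$ and $tZ$. Repeated sample points are
identified, so a sample is a set.

\paragraph{Inference.}
Let $\F$ be any class of real functions on a set $X$, and let $f\in\F$ be the
target. A function $g\in\F$ \emph{agrees with $f$ on} $S\subseteq X$ if the two
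give the same answers to all label and comparison queries on $S$. We write
\[
S\yields x
\]
if every such $g$ gives $x$ the same label as $f$ does. This holds whenever
$x\in S$, and it remains true when $S$ is enlarged.

All the answers on a set of $s\ge2$ points can be found with $O(s\log s)$
queries: ask for the labels, sort the points, and test neighbors for ties. From
these answers the learner can tell which $x$ satisfy $S\yields x$, and what
their labels are.

\section{Inference dimension}\label{sec:infdim}

\begin{definition}[\citealp{KLMZ17}]
A finite set $T\subseteq X$ is \emph{independent} for $f$ if no $x\in T$
satisfies $T\setminus\{x\}\yields x$. The \emph{inference dimension} of $(X,\F)$
is the least $k$ such that no $f\in\F$ has an independent set of size $k$.
\end{definition}

Subsets of an independent set are independent. So the inference dimension is at
most $k$ exactly when all independent sets have fewer than $k$ points.

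\subsection{Upper bound}

\begin{theorem}\label{thm:alg}
Suppose that the inference dimension of $(X,\F)$ is at most $k$, where $k\ge2$
is an integer. Then the labels of any $n\ge2$ points of $X$ can be found without
error using $O(k\log k\log n)$ queries in expectation.
\end{theorem}

\begin{proof}
Let $U$ be the set of sample points that are still unlabeled.
\begin{framed}
\noindent While $U\ne\emptyset$, perform the following round.
\begin{enumerate}
\item Choose a uniformly random $S\subseteq U$ of size $\min(2k,|U|)$.
\item Find the answers to all queries on $S$.
\item Label every $x\in U$ with $S\yields x$, and remove it from $U$.
\end{enumerate}
\end{framed}
The assigned labels are correct, and a round costs $O(k\log k)$ queries.

If $|U|\le2k$, the round empties $U$. Otherwise, pick $x$ uniformly from
$U\setminus S$ and put $T=S\cup\{x\}$. The points $z\in T$ for which
$T\setminus\{z\}\yields z$ fails form an independent set, so there are fewer
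than $k$ of them. Given $T$, the point $x$ is uniform among its $2k+1$ elements.
Hence $x$ survives the round with probability less than $1/2$.

Thus the expected size of $U$ after $t$ rounds is at most $n2^{-t}$, and the
expected number of rounds is at most
$\sum_{t\ge0}\min(1,n2^{-t})\le\lceil\log n\rceil+2$.
\end{proof}

\subsection{Lower bound}

If the inference dimension equals $k$, then some $f$ has an independent set $T$
of size $k-1$. On this sample, the label of a point is undetermined until the
point takes part in a query. A query involves at most two points, so at least
$(k-1)/2$ queries are needed.

\section{Half spaces with comparison queries}\label{sec:half}

\subsection{Bit-complexity and minimal-ratio}

Theorem~\ref{thm:main} follows from Theorem~\ref{thm:alg} and the next lemma.

\begin{lemma}\label{lem:main}
In both cases of Theorem~\ref{thm:main}, an independent set has at most
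$2d\log(12dR)$ points of each label. Hence the inference dimension is at most
$4d\log(12dR)+1$.
\end{lemma}

\begin{proof}
Let $\{x_1,\ldots,x_m\}$ be independent for $f$, with common label $y$, and
ordered so that $yf(x_1)\le\cdots\le yf(x_m)$. Let $K$ be the convex hull of
$\pm x_1,\ldots,\pm x_m$, and put
\[
Z_1=\bigl\{\tfrac12x_1\bigr\}\ \text{ in case (i)},
\qquad
Z_1=\tfrac12x_1+\tfrac{\eta}{3}K\ \text{ in case (ii)}.
\]
Every $g\in\F$ gives all of $Z_1$ the label that it gives $x_1$. In case (ii)
this holds because $|g|\le|g(x_1)|/3$ on $\frac\eta3K$. For $j=2,\ldots,m$
define
\[
Z_j=Z_{j-1}\cup(x_j-Z_{j-1}).
\]
Then $Z_j=x_j-Z_j$ for every $j\ge1$. So the mirror image added at step $j$ is
also a translate:
\begin{equation}\label{eq:translate}
x_j-Z_{j-1}=Z_{j-1}+(x_j-x_{j-1}).
\end{equation}

\begin{claim}\label{claim:disjoint}
For $j=2,\ldots,m$, the sets $Z_{j-1}$ and $x_j-Z_{j-1}$ are disjoint.
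\end{claim}
\begin{proof}
By independence, some $g_j\in\F$ agrees with $f$ on $\{x_i:i\ne j\}$ and gives
$x_j$ the label $-y$. It gives $Z_1$ the label $y$. For $2\le i<j$ we have
$yg_j(x_i-x_{i-1})\ge0$, so translating by $x_i-x_{i-1}$ preserves that label.
By \eqref{eq:translate}, $g_j$ gives all of $Z_{j-1}$ the label $y$. Since it
gives $x_j$ the label $-y$, by linearity it gives all of $x_j-Z_{j-1}$ the
label $-y$.
\end{proof}

Measure size by cardinality in case (i), and by volume in the linear span of $K$
in case (ii). By the claim, $Z_m$ is $2^{m-1}$ times as large as $Z_1$. On the
other hand, $Z_j\subseteq jK$ by induction, since $K$ is convex and symmetric.
In case (i), $Z_m$ lies in $\frac12x_1+\Z^d$ and in $[-mN,mN]^d$, so it has at
most $(2mN+1)^d$ points. In case (ii), $mK$ is at most $(3m/\eta)^d$ times as
large as $Z_1$. Either way,
\[
2^{m-1}\le(3mR)^d .
\]
Taking logarithms and using $\log t\le t$, we get
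\[
m\le d\log(6mR)=d\log(12dR)+d\log\frac{m}{2d}\le d\log(12dR)+\frac m2 .
\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{A sharper bound for the minimal-ratio}

A better choice of $K$ keeps all the sets $Z_j$ inside a fixed multiple of it.

\begin{lemma}\label{lem:sharp}
In case (ii), an independent set has at most $1+d\log(18/\eta)$ points of each
label. Hence Theorem~\ref{thm:main} holds in this case with
$k=O\bigl(d\log(2/\eta)\bigr)$.
\end{lemma}

\begin{proof}
Keep $x_1,\ldots,x_m$ and $g_2,\ldots,g_m$ from the previous proof, and assume
$m\ge2$. Scale each $g_j$ by a positive factor so that $\max_i|g_j(x_i)|=1$.
Then $|g_j(x_1)|\ge\eta$. Work in the quotient of $\R^d$ by the common kernel of
the $g_j$. There,
\[
K=\{z:\ |g_j(z)|\le1\text{ for all }j\}
\]
is a symmetric convex body that contains every $x_i$. Build $Z_1,\ldots,Z_m$
from this $K$. Each $g_j$ still gives $Z_1$ the label $y$, so
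Claim~\ref{claim:disjoint} holds with the same proof.

By \eqref{eq:translate}, a point of $Z_m$ is a point of $Z_1\subseteq K$ plus a
subset sum of the differences $x_i-x_{i-1}$. Apart from its $j$-th term, the
sequence $yg_j(x_1),\ldots,yg_j(x_m)$ is nondecreasing and lies in $[0,1]$. The
$j$-th term lies in $[-1,1]$ and enters at most two differences. Therefore
\[
\sum_{i=2}^m|g_j(x_i-x_{i-1})|\le1+2+2=5\qquad\text{for every }j,
\]
and so $Z_m\subseteq6K$. Comparing volumes gives $2^{m-1}\le(18/\eta)^d$.
\end{proof}

\end{document}
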